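# PERIODIC ORBITS AND THE LARGEST STABLE STEP OF GRADIENT METHOD WITH MOMENTUM FOR BACK-PROPAGATION NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient method with the adaptive momentum of Wu, Zhang, Li, Li and Liu is studied, with learning rate $\eta$ and momentum factor $\tau=s\eta$, $0<s<1$. An explicit critical value $h^*(s)$ is found. For objectives that are bounded below and have an $L$-Lipschitz gradient, the gradient tends to zero if $\eta L<h^*(s)$. If $\eta L>h^*(s)$, the iteration has a nonstationary periodic orbit on some such objective of suitable dimension. These orbits also occur in logistic networks with real-valued targets, $L$ being a Lipschitz constant near the orbit. The maximum of $(1+s)h^*(s)$ is $5/2$, so this momentum can raise the worst-case step limit $2/L$ of the gradient method by the factor $5/4$ and no more.

*Mathematics subject classification:* 68Q32, 68T05, 90C26.

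*Key words:* Back-propagation (BP) neural networks, Gradient method, Momentum, Learning rate, Periodic orbit.

## 1. Introduction

Momentum is used in back-propagation (BP) training in the hope of making the iteration both faster and more stable. On quadratic error functions its effect is well understood [3, 10]. On other functions a constant momentum coefficient may produce cycles [8], and such cycles rule out acceleration on smooth strongly convex functions [7].

Zhang, Wu and Zheng [13] and Wu, Zhang, Li, Li and Liu [12] choose the coefficient adaptively. For each neuron, the momentum term has the direction of the previous increment, and its length is $\tau$ times the norm of that neuron's present gradient. We call this method BPM. For a network with a hidden layer, it is shown in [12] that the gradient tends to zero if the output weights stay bounded, $\tau=s\eta$ with $0<s<1$, and $\eta$ is small. The bound on $\eta$, formula (2.15) of [12], tends to zero as $s\to1$. The proof rests on the monotonicity of the error.

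A better bound follows if the momentum term is regarded as a gradient error of relative size $s$. Methods with such errors are analysed in [4, 6, 11]. When the gradient is $L$-Lipschitz, the descent lemma gives convergence for $\eta L<2/(1+s)$, which is the best bound for BPM known to us. It is sharp for arbitrary relative errors, and it is also the limit of any argument based on monotonicity. However, the momentum term is determined by the past of the iteration, so counterexamples with arbitrary errors need not be orbits of BPM.

This paper determines how far the condition on the learning rate can be relaxed. The answer is a function $h^*(s)$ made of three algebraic pieces. It exceeds $2/(1+s)$ for every $s\in(0,1)$, and for small $s$ it exceeds the limit $2$ of the plain gradient method. Below $h^*(s)$ we prove convergence, although the error need not be monotone. Above it we construct periodic orbits, first for general objectives and then for logistic networks with real-valued targets. On the two outer pieces one variable suffices. On the middle piece our orbit uses the fact that every neuron has its own momentum coefficient: many neurons perform the same damped oscillation, one after another.

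Several tools are borrowed. Lemma 4.1 is the interpolation inequality of Taylor, Hendrickx and Glineur [9], applied to the nonconvex gradient method in [1]. Lemma 4.3 is a special case of the corresponding interpolation theorem. Building a cycle from cyclic shifts is an idea used for the heavy-ball method in [7]. The use of complex poles in Lemma 4.5 goes back to work on network identification, see Fefferman [5].

Section 2 describes BPM and states the results. Section 3 illustrates them numerically, and Section 4 contains the proofs.

## 2. BPM and Its Critical Learning Rate

Take a network with $l$ inputs, $n$ hidden neurons and one output. Its weights are $w\in R^n$ and $V=(v_1,\dots,v_n)$, $v_i\in R^l$. For an activation function $g$ and training examples $(\xi^j,O^j)\in R^l\times R$, the error function is

$$E(w,V)=\frac12\sum_{j=1}^J\Big[O^j-g\Big(\sum_{i=1}^n w_i\,g(v_i\cdot\xi^j)\Big)\Big]^2. \tag{2.1}$$

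It is convenient to describe BPM for any $C^1$ function $f:R^N\to R$ whose variables are divided into blocks $x_i$. Let $\nabla_if$ be the gradient with respect to $x_i$. Given $x^0$ and $x^1$, write $\Delta x^k=x^k-x^{k-1}$ and iterate

$$\Delta x_i^{k+1}=-\eta\nabla_if(x^k)+\tau\|\nabla_if(x^k)\|\,u_i^k,\qquad k=1,2,\dots, \tag{2.2}$$

where $u_i^k=\Delta x_i^k/\|\Delta x_i^k\|$ if $\Delta x_i^k\ne0$, and $u_i^k=0$ otherwise. For $f=E$ with the blocks $w,v_1,\dots,v_n$, this is the iteration (2.12)–(2.13) of [12]. Throughout, $\tau=s\eta$ and $0<s<1$.

The first two conditions below are those of [12]. The third one names the smoothness constant.

$(A1)$ $g$, $g'$ and $g''$ are bounded on $R$.

$(A2)$ The sequence $\{w^k\}$ is bounded.

$(S_L)$ For each $k\ge1$, $\nabla f$ is $L$-Lipschitz on the closed ball with center $x^k$ and radius $5\|\nabla f(x^k)\|/(2L)$.

**Remark 2.1.** Condition $(S_L)$ holds if $\nabla f$ is $L$-Lipschitz on $R^N$. For $f=E$, conditions $(A1)$ and $(A2)$ imply $(S_L)$ for some $L$. Indeed, let $\|w^k\|\le C$. On the set $\|w\|\le C+1$, the gradient of $E$ has a Lipschitz constant $L_0$ and a bound $G_0$, and we may take $L=\max\{L_0,5G_0/2\}$. Like the constant $C^*$ in [12], this $L$ depends on the bound in $(A2)$.

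Consider the curve in the $(\alpha,\beta)$-plane formed by the three arcs

$$\begin{aligned}
&\text{(I)}&&\beta=2,&&2<\alpha\le1+\sqrt{3/2};\\
&\text{(II)}&&\alpha=1+\sqrt{\frac{3\lambda}{\lambda+1}},\quad \beta=1+\sqrt{\frac{\lambda(3-\lambda)}{\lambda+1}},&&1<\lambda<3;\\
&\text{(III)}&&\alpha=2+\frac{\beta}{1+\beta},&&1\ge\beta>0.
\end{aligned} \tag{2.3}$$

Along these arcs, in the order given, $\alpha/\beta$ increases continuously from $1$ to $\infty$. So for each $s\in(0,1)$ exactly one point of the curve satisfies $\alpha/\beta=(1+s)/(1-s)$. We define $h^*(s)=(\alpha+\beta)/2$ at that point, so that

$$\alpha=(1+s)h^*(s),\qquad \beta=(1-s)h^*(s). \tag{2.4}$$

With $s_1=(4\sqrt6-9)/15\approx0.0532$, the outer arcs give

$$h^*(s)=\frac2{1-s}\quad(0<s\le s_1),\qquad h^*(s)=\frac{2}{2s-1+\sqrt{2s^2-4s+3}}\quad\Big(\frac37\le s<1\Big).$$

On the whole curve $2<\alpha\le5/2$, with $\alpha=5/2$ exactly at $s=3/7$. In particular $h^*(s)>2/(1+s)>1$.

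We now state the results. Their proofs are given in Section 4.

**Theorem 2.1.** *Let $f$ be bounded below, let the blocks and $x^0,x^1$ be arbitrary, and assume $(S_L)$. If $\eta L<h^*(s)$, then $f(x^k)$ converges and*

$$\sum_{k=1}^\infty\|\nabla f(x^k)\|^2\le\frac{6\,(f(x^1)-\inf f)}{\eta(1-s)^2\,(h^*(s)-\eta L)}. \tag{2.5}$$

*In particular, for $f=E$, the conclusions (2.16)–(2.18) of [12] hold: the error converges and its gradient tends to zero.*

**Theorem 2.2.** *Let $\eta L>h^*(s)$. There exist $N$ and a function $f:R^N\to R$, bounded below and with $L$-Lipschitz gradient, for which (2.2) with one variable per block has a periodic orbit on which $\nabla f$ never vanishes. If $s\le s_1$ or $s\ge3/7$, one can take $N=1$, and $\eta L=h^*(s)$ is also allowed.*

**Theorem 2.3.** *Let $g(t)=1/(1+e^{-t})$ and $h>h^*(s)$. There exist a network with $l=1$, a finite training set with real targets, a learning rate $\eta\in(0,1)$ and initial weights with the following properties. Conditions $(A1)$, $(A2)$ and $(S_L)$ hold with $\eta L=h$, the weights generated by BPM are periodic, and the gradient of $E$ never vanishes along them. If $s\le s_1$ or $s\ge3/7$, one hidden neuron suffices.*

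Call $(\eta,\tau)$ *admissible* for $L$ if (2.2) drives the gradient to zero for every function that is bounded below and has an $L$-Lipschitz gradient, whatever the dimension, the blocks and the initial points.

**Corollary 2.1.** *The supremum of $(\eta+\tau)L$ over admissible pairs with $0<\tau<\eta$ is $5/2$. Every such pair satisfies*

$$|x^{k+1}|\ge\Big(1-\frac{5\mu}{2L}\Big)|x^k|\qquad\text{on } f(x)=\frac\mu2x^2,\quad 0<\mu<\frac{2L}5,$$

*and the constant $5/2$ cannot be lowered.*

For the plain gradient method the corresponding constant is $2$. Thus admissible parameters speed up the motion in a flat direction by a factor of at most $5/4$, as $\mu/L\to0$.

**Remark 2.2.** For $s_1<s<3/7$, the number of blocks in our example depends on $s$ and $\eta L$. In this range we do not determine the critical value for a fixed number of blocks, nor the behavior when $\eta L=h^*(s)$. The targets in Theorem 2.3 are real numbers, as in the setting of [12], and need not lie in the range of $g$. The periodic orbits start from specially chosen initial points.

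## 3. Numerical Examples

The following values are evaluated from (2.3). The column $s=1/2$ corresponds to the choice $\eta=0.1$, $\tau=0.05$ in the experiments of [12].

| $s$ | 0.05 | 0.0916 | 0.1413 | 3/7 | 1/2 | 0.9 |
|---|---|---|---|---|---|---|
| arc | I | II, $\lambda=3/2$ | II, $\lambda=2$ | III | III | III |
| $2/(1+s)$ | 1.905 | 1.832 | 1.752 | 1.400 | 1.333 | 1.053 |
| $h^*(s)$ | 2.105 | 2.145 | 2.115 | 1.750 | 1.633 | 1.105 |
| $(1+s)h^*(s)$ | 2.211 | 2.342 | 2.414 | 2.500 | 2.449 | 2.099 |

In a block with one variable, the increment is $-\eta(1+s)\nabla_if$ if the previous increment points downhill, and $-\eta(1-s)\nabla_if$ if it points uphill. We call these *long* and *short* steps. If $\eta L>2/(1+s)$, a long step increases $f(x)=Lx^2/2$. This is why monotonicity is lost. But that step overshoots the minimum, so the next one is short.

The extreme case $s=3/7$ can be followed by hand. Let $L=1$, $\eta=7/4$ and $\tau=3/4$. Let $f'$ be the odd function equal to $x$ on $[0,2]$, to $4-x$ on $[2,3]$, and to $x-2$ on $[3,\infty)$. The only stationary point of $f$ is its minimum. Starting from $x^0=-2$, $x^1=3$, BPM produces

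$$3,\ 2,\ -3,\ -2,\ 3,\ 2,\ \dots$$

By Theorem 2.1, every smaller learning rate with the same $s$ gives convergence from all initial points.

## 4. Proofs of the Theorems

### 4.1. Useful lemmas

Let $(\alpha,\beta)$ be given by (2.4), and put $p=\alpha-1$, $m=\beta-1$. We write $c_+=\max\{c,0\}$ and $c_-=\max\{-c,0\}$.

**Lemma 4.1.** ([9]) *Let $\nabla f$ be $L$-Lipschitz on the closed ball with center $x$ and radius $\|d\|$. Put $a=-\nabla f(x)$ and $a'=-\nabla f(x+d)$. Then*

$$f(x+d)-f(x)\le-\frac12(a+a')\cdot d+\frac L4\|d\|^2-\frac1{4L}\|a-a'\|^2. \tag{4.1}$$

*Proof.* The point $z=x+d/2+(a-a')/(2L)$ lies in the ball. Hence

$$f(x+d)-a'\cdot(z-x-d)-\frac L2\|z-x-d\|^2\le f(z)\le f(x)-a\cdot(z-x)+\frac L2\|z-x\|^2.$$

Rearranging gives (4.1). □

Next we define the correction that will be added to the objective. If $s\le3/7$, let $\lambda\in[1,3]$ be the parameter in (2.3), with $\lambda=1$ on arc (I) and $\lambda=3$ at $s=3/7$. Set

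$$(K_+,K_-,K_0)=\begin{cases}\big(0,\ \lambda,\ \lambda/6\big),&s\le3/7,\\[1mm] \Big(\dfrac{1-\beta}{1+\beta},\ 1+2\beta,\ \dfrac1{1+\beta}\Big),&s>3/7.\end{cases}$$

For a vector $a$ and a unit vector $u$, let

$$W(a,u)=K_+(a\cdot u)_+^2+K_-(a\cdot u)_-^2+K_0\big(\|a\|^2-(a\cdot u)^2\big),$$

and let $W(a,0)=0$. Then $0\le W(a,u)\le3\|a\|^2$.

**Lemma 4.2.** *Let $u$ be a unit vector or zero. Put $d=h^*(s)(a+s\|a\|u)$ and $y=d-a$, and let $u'=d/\|d\|$, or $u'=0$ if $d=0$. Then for every vector $a'$,*

$$\|y\|^2-2y\cdot a'-W(a',u')\le3\|a\|^2-W(a,u). \tag{4.2}$$

*Proof.* The case $a=0$ is trivial. By homogeneity let $\|a\|=1$; then $d\ne0$. Put $y_1=y\cdot u'$ and $y_2^2=\|y\|^2-y_1^2$. Maximizing the left side of (4.2) over $a'$, we see that it suffices to prove

$$S:=\|y\|^2+\frac{(y_1)_+^2}{K_-}+\frac{(y_1)_-^2}{K_+}+\frac{y_2^2}{K_0}+W(a,u)\le3. \tag{4.3}$$

The third term is omitted when $y_1\ge0$. This will always be the case if $K_+=0$.

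Direct substitution gives

$$p^2(1+1/K_-)+K_+\le3, \tag{4.4}$$

with equality on arcs (II) and (III). If $u=0$, then $y=(h^*-1)a$ with $0<h^*-1\le p$, and (4.3) follows from (4.4).

Now let $\|u\|=1$, and write $c=a\cdot u=1-2t$ with $0\le t\le1$. The vectors $b_\pm=(a\pm u)/2$ are orthogonal, with squared lengths $1-t$ and $t$. Moreover $d=\alpha b_++\beta b_-$ and $y=pb_++mb_-$. Therefore

$$\begin{gathered}
\|d\|^2=\alpha^2(1-t)+\beta^2t,\qquad \|y\|^2=p^2(1-t)+m^2t,\\
y_1=\frac{p\alpha(1-t)+m\beta t}{\|d\|},\qquad y_2^2=\frac{(p-m)^2t(1-t)}{\|d\|^2},\\
W(a,u)=K_+c_+^2+K_-c_-^2+4K_0t(1-t).
\end{gathered} \tag{4.5}$$

*Case 1: $s\le3/7$.* Here $m\ge0$, so $y_1\ge0$. Also $m^2(1+1/\lambda)=3-\lambda$.

We claim that $p-m\le\lambda/2$. On arc (I) this is clear. Otherwise $p^2-m^2=\lambda^2/(\lambda+1)$, and $p\ge2\lambda/(\lambda+1)$ because $\lambda\le3$. The claim follows.

Since $\alpha\ge2$ and $\beta\ge1$, we have $\|d\|^2\ge4-3t$. Using (4.4) and (4.5),

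$$S=\Big(1+\frac1\lambda\Big)\|y\|^2+\frac5\lambda y_2^2+W(a,u)\le3+\lambda\Big[-t+\frac{5t(1-t)}{4(4-3t)}+\frac23t(1-t)+c_-^2\Big].$$

For $t\le1/2$ the bracket is at most $t(-1+5/16+2/3)\le0$. For $t\ge1/2$ we use $c_-^2=1-4t(1-t)$ and $4-3t\ge1$. The bracket is then at most $(1-t)(1-25t/12)\le0$.

*Case 2: $s>3/7$.* Now $0<\beta<1$, $p=(1+2\beta)/(1+\beta)$ and $0<K_+\le K_0\le K_-$. We shall use

$$m^2\Big(1+\frac1{K_+}\Big)+K_-=3,\qquad K_0-K_+=\frac\beta{1+\beta},\qquad K_--K_0=\frac{\beta(3+2\beta)}{1+\beta}. \tag{4.6}$$

Suppose first that $t\ge3/4$. Since $\|d\|\ge\beta\sqrt t$, (4.5) gives $(y_1)_-^2\le m^2t$. So the three middle terms of $S$ add up to at most

$$\frac{\|y\|^2}{K_0}+m^2t\Big(\frac1{K_+}-\frac1{K_0}\Big)=\frac{p^2(1-t)}{K_0}+\frac{m^2t}{K_+}.$$

Also $W(a,u)=K_--4(K_--K_0)t(1-t)\le K_--3(K_--K_0)(1-t)$. By (4.6),

$$\begin{aligned}
S-3&\le(1-t)\big[p^2(2+\beta)-(3-K_-)-3(K_--K_0)\big]\\
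&=(1-t)(2+\beta)\Big[p^2-\frac{1+4\beta}{1+\beta}\Big].
\end{aligned}$$

This is nonpositive, because $(1+2\beta)^2\le(1+4\beta)(1+\beta)$.

Suppose next that $t\le3/4$. Since $p\alpha\ge2$ and $|m|\beta\le1/4$, we have $y_1>0$. We claim that

$$W(a,u)\le K_++4(K_0-K_+)t. \tag{4.7}$$

For $t\le1/2$ this follows from $W(a,u)=K_++4(K_0-K_+)t(1-t)$. For $1/2\le t\le3/4$ we have $|c|\le1/2$, and (4.6) gives

$$W(a,u)=K_0+(K_--K_0)c^2\le K_0+5(K_0-K_+)c^2\le K_0+(K_0-K_+)(1+2|c|).$$

The last expression is the right side of (4.7).

Furthermore, $y_2^2\le t(p-m)^2/\alpha^2$, and

$$\frac{(p-m)^2}{\alpha^2}=\frac{(2+2\beta-\beta^2)^2}{(2+3\beta)^2}\le\frac1{1+\beta}.$$

Indeed, $(1+\beta)(2+2\beta-\beta^2)^2=4+12\beta+8\beta^2-4\beta^3-3\beta^4+\beta^5\le(2+3\beta)^2$. Combining these estimates with (4.4), we obtain

$$\begin{aligned}
S-3&\le t\Big[-\Big(1+\frac1{K_-}\Big)(p^2-m^2)+\frac1{1+\beta}\Big(\frac1{K_0}-\frac1{K_-}\Big)+4(K_0-K_+)\Big]\\
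&=\frac{t\beta}{(1+\beta)(1+2\beta)}\big[-(8+12\beta-2\beta^3)+(3+2\beta)+4(1+2\beta)\big].
\end{aligned}$$

The last bracket equals $-1-2\beta+2\beta^3<0$. This proves (4.3). □

**Lemma 4.3.** (cf. [9]) *Let finitely many pairs $x^k,\gamma^k\in R^N$ satisfy*

$$(x^k+\gamma^k)\cdot(x^j-\gamma^j)\le(x^k+\gamma^k)\cdot(x^k-\gamma^k)\quad\text{for all }j,k.$$

*Then there is a function $f$, bounded below and with $1$-Lipschitz gradient, such that $\nabla f(x^k)=\gamma^k$ for all $k$.*

*Proof.* Put $z^k=x^k-\gamma^k$. Let $\varphi(z)=\max_k(x^k+\gamma^k)\cdot(z-z^k)$ on the convex hull of the $z^k$, and $\varphi=+\infty$ elsewhere. By hypothesis $\varphi(z^k)=0$, so $x^k+\gamma^k$ is a subgradient of $\varphi$ at $z^k$.

Let $P(y)$ be the minimizer of $\varphi(z)+\frac12\|y-z\|^2$, and let $\hat\varphi(y)$ be the minimum. It is standard [2] that $\nabla\hat\varphi=I-P$ and that $2P-I$ is $1$-Lipschitz. Define $f(x)=\frac12\hat\varphi(2x)-\frac12\|x\|^2$. Then

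$$\nabla f(x)=x-P(2x)=-\tfrac12(2P-I)(2x)$$

is $1$-Lipschitz. The subgradient relation gives $P(2x^k)=z^k$, so $\nabla f(x^k)=\gamma^k$. Finally $P$ is bounded, so $f(x)=\frac12\|x\|^2+O(1+\|x\|)$ is bounded below. □

The next lemma describes one long step followed by a damped sequence of short steps. For $(\alpha,\beta)$ on arc (II), put

$$q=\frac m\lambda\in(0,1),\qquad b=\frac{p(\lambda-1)}{\lambda+m}\in(0,p),\qquad D=1+b,$$

and define

$$(X_k,\Gamma_k)=\begin{cases}(-D/2,\ 0),&k<0,\\ (-D/2,\ -1),&k=0,\\ \big(D/2+(p-b)(-q)^{k-1},\ (p/\lambda)(-q)^{k-1}\big),&k\ge1.\end{cases} \tag{4.8}$$

Since $(p-b)(1+q)=\beta p/\lambda$, we have

$$X_1-X_0=-\alpha\Gamma_0,\qquad X_{k+1}-X_k=-\beta\Gamma_k\quad(k\ge1). \tag{4.9}$$

**Lemma 4.4.** *For every integer $j$,*

$$\rho_j:=\sum_{k=-\infty}^\infty(X_k+\Gamma_k)\big[(X_k-\Gamma_k)-(X_{k+j}-\Gamma_{k+j})\big]\ge0.$$

*Proof.* Put $U_k=X_k+\Gamma_k-D/2$, $Z_k=X_k-\Gamma_k-D/2$ and $A=p-b+p/\lambda>0$. Then $U_k=Z_k=-D$ for $k<0$, and

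$$U_0=-D-1,\qquad U_k=A(-q)^{k-1}\ \ (k\ge1),\qquad Z_k=-b(-q)^k\ \ (k\ge0).$$

The increments $\delta_k=Z_{k+1}-Z_k$ vanish for $k<-1$. The others are $\delta_{-1}=1$ and $\delta_k=b(1+q)(-q)^k$ for $k\ge0$, and their sum is $D$. Define

$$\sigma_i=\frac{D^2}2+\sum_k\delta_kU_{k-i}.$$

For $j\ge1$ we then have $\rho_j=-\sum_{i=0}^{j-1}\sigma_i$ and $\rho_{-j}=\sum_{i=1}^j\sigma_{-i}$.

For $i\ge0$, splitting the sum at $k=i$ gives

$$\sigma_i=-\frac{D^2}2-(-q)^iC_1,\qquad C_1=b(1+q)\Big(D+1+\frac{qA}{1-q^2}\Big)-bD>0.$$

All partial sums of $\sum_{i\ge0}(-q)^i$ are positive. Hence $\rho_j>0$ for $j\ge1$.

To treat negative $j$, put $B=b/(1-q)$. From (2.3),

$$1-q^2=\frac{(\lambda+3)(\lambda-1)}{\lambda(\lambda+1)},\qquad B=\frac{p(\lambda+1)}{\lambda+3},\qquad qB=\frac{\sqrt{3(3-\lambda)}}{\lambda+3}<1.$$

It follows that

$$b^2+2AB=\frac{2Bp(\lambda+1)}\lambda-B^2(1-q^2)=\frac{6(\lambda+1)-3(\lambda-1)}{\lambda+3}=3.$$

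Consequently,

$$\sigma_{-1}=\frac{D^2}2-D-1+AB=\frac{b^2+2AB-3}2=0.$$

For $i\ge2$ we find $\sigma_{-i}=D^2/2+A(1-qB)(-q)^{i-2}$. Summing these terms shows that $\rho_{-j}\ge0$ for $j\ge1$. □

For the last lemma, let $g$ be the logistic function and put

$$\Phi_\xi(w,v)=g\Big(\sum_{i=1}^nw_i\,g(v_i\xi)\Big),\qquad \xi\in R,\quad w,v\in R^n.$$

Let $w^\circ=(1,\dots,1)$, and fix $v^\circ$ with positive entries that are linearly independent over the rationals. Let $\partial_0$ be the identity operator and $\partial_i=\partial/\partial w_i$ for $1\le i\le n$.

**Lemma 4.5.** *The functions $\xi\mapsto\partial_v^\nu\partial_i\Phi_\xi(w^\circ,v^\circ)$, where $0\le i\le n$ and $\nu$ is any multi-index, are linearly independent on $R$.*

*Proof.* Suppose there is a nontrivial relation, and let $r$ be the highest total order of differentiation in it. Since $\Phi_\xi\neq0$, we have $r\ge1$. Put $y_i=g(v_i^\circ\xi)$, $\omega=\sum_iy_i$ and $\theta=(\xi y_i(1-y_i))_{i=1}^n$. By the chain rule, the relation has the form

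$$\sum_{j=0}^r g^{(j)}(\omega(\xi))\,H_j(\xi)=0,\qquad H_r=P_0(\theta)+\sum_{i=1}^ny_iP_i(\theta).$$

Here the $H_j$ are meromorphic in the complex plane, and $P_0,\dots,P_n$ are polynomials, not all zero. The identity extends to complex $\xi$ by analytic continuation.

The function $\omega$ has a simple pole at $\xi_0=\pi\sqrt{-1}/v_1^\circ$. So there is a sequence of points tending to $\xi_0$ at which $\omega$ is an odd multiple of $\pi\sqrt{-1}$, $\omega'\ne0$, and all $H_j$ are holomorphic. At each of them $g^{(j)}(\omega)$ has a pole of order exactly $j+1$. Hence $H_r$ vanishes at all these points. Being meromorphic, $H_r$ vanishes identically.

By the choice of $v^\circ$, the functions $\xi,e^{v_1^\circ\xi},\dots,e^{v_n^\circ\xi}$ are algebraically independent, and so are $\xi,y_1,\dots,y_n$. Thus $H_r=0$ is a polynomial identity in these variables. Replacing one $y_i$ by $1-y_i$ leaves $\theta$ unchanged, and subtraction gives $(2y_i-1)P_i(\theta)=0$. The range of $\theta$ contains an open set, so $P_i=0$ for $i\ge1$. Then also $P_0=0$, a contradiction. □

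### 4.2. Proof of Theorem 2.1

Multiplying $f$ and $L$ by a positive constant and dividing $\eta$ by it changes neither the iterates, nor $(S_L)$, nor (2.5). So we may assume that $\eta=h^*(s)$ and $L<1$.

Put $a^k=-\nabla f(x^k)$, $d^k=\Delta x^{k+1}$ and $y^k=d^k-a^k$. By (2.2),

$$\beta\|a^k\|\le\|d^k\|\le\alpha\|a^k\|\le\tfrac52\|a^k\|.$$

Thus $(S_L)$ allows us to apply Lemma 4.1. Since $1/L>1$, it gives

$$4\big(f(x^{k+1})-f(x^k)\big)\le\|y^k\|^2-2y^k\cdot a^{k+1}-2\|a^k\|^2-\|a^{k+1}\|^2-(1-L)\|d^k\|^2. \tag{4.10}$$

Define

$$F_k=f(x^k)+\frac14\Big(\|a^k\|^2-\sum_iW(a_i^k,u_i^k)\Big).$$

Applying Lemma 4.2 to each block in (4.10), we obtain

$$F_{k+1}\le F_k-\frac{1-L}4\|d^k\|^2. \tag{4.11}$$

The point $x^k+a^k$ lies in the ball of $(S_L)$. Therefore

$$F_k\ge f(x^k)-\tfrac12\|a^k\|^2\ge f(x^k+a^k)\ge\inf f.$$

These inequalities also give $\|a^1\|^2\le2(f(x^1)-\inf f)$, whence $F_1-\inf f\le\frac32(f(x^1)-\inf f)$. Summing (4.11) yields

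$$\beta^2\sum_{k\ge1}\|a^k\|^2\le\frac{6\,(f(x^1)-\inf f)}{1-L},$$

which is (2.5). Finally, $F_k$ converges and $a^k\to0$, so $f(x^k)$ converges. □

### 4.3. Proof of Theorem 2.2 and Corollary 2.1

By the same scaling, we may take $\eta=h^*(s)$ and $L>1$, or $L\ge1$ on the outer arcs. In a block with one variable, long and short steps then have the factors $\alpha$ and $\beta$. A step is long if the partial derivative has kept its sign, and short if it has changed sign, provided the preceding step also obeyed (2.2) and was nonzero.

*Arc (I).* Take $f(x)=x^2/2$. Since $\beta=2$, the sequence $x^k=(-1)^k$ is an orbit.

*Arc (III).* Let $f'$ be odd, with

$$f'(x)=\begin{cases}x,&0\le x\le1+\beta,\\ 2+2\beta-x,&1+\beta\le x\le1+2\beta,\\ x-2\beta,&x\ge1+2\beta.\end{cases}$$

Then $f'$ is $1$-Lipschitz and $f$ is bounded below. A short step leads from $1+2\beta$ to $1+\beta$. The derivative keeps its sign, so a long step follows. Its length is $\alpha(1+\beta)=2+3\beta$, and it leads to $-(1+2\beta)$, where the sign has changed. By symmetry we obtain an orbit of period four.

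*Arc (II).* Let $T$ be a large even integer. With the notation (4.8), put $c_T=-(X_0+X_T)/2=O(q^T)$, and define two sequences on the integers by

$$(x_k,\gamma_k)=(X_k+c_T,\Gamma_k)\quad(0\le k<T),\qquad (x_{k+T},\gamma_{k+T})=-(x_k,\gamma_k).$$

The choice of $c_T$ ensures that $x_T=X_T+c_T$. By (4.9), $x_{k+1}-x_k$ equals $-\alpha\gamma_k$ if $T$ divides $k$, and $-\beta\gamma_k$ otherwise. No $\gamma_k$ is zero. Since $T$ is even, $\gamma_{k-1}\gamma_k>0$ exactly when $T$ divides $k$. So these steps obey the rule of BPM.

Now use $T$ blocks, each one step ahead of the preceding one:

$$x^k=(x_k,\dots,x_{k+T-1}),\qquad \gamma^k=(\gamma_k,\dots,\gamma_{k+T-1}).$$

The sequence $\{x^k\}$ has period $2T$. It is an orbit of (2.2) for any $f$ with $\nabla f(x^k)=\gamma^k$. Products of two entries are $T$-periodic in $k$, so

$$R_L(j):=(x^k+\gamma^k/L)\cdot(x^{k+j}-\gamma^{k+j}/L)$$

does not depend on $k$. It is $2T$-periodic in $j$. If

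$$R_L(j)\le R_L(0)\qquad\text{for }|j|\le T, \tag{4.12}$$

then Lemma 4.3 applies to the pairs $(x^k,\gamma^k/L)$, and $L$ times the resulting function is the required $f$. It remains to prove (4.12) for large $T$.

Let $\epsilon_k=1$ for $0\le k<T$, and $\epsilon_{k+T}=-\epsilon_k$. Each of the sequences $x_k\pm\gamma_k/L$ differs from $D\epsilon_k/2$ by a remainder whose absolute sum over a period is bounded independently of $T$. Hence

$$R_L(j)=\frac{D^2}4(T-2|j|)+O(1),\qquad|j|\le T,$$

uniformly in $j$ and $T$. This proves (4.12) for $j_0\le|j|\le T$, where $j_0$ is independent of $T$.

Fix $j$ with $0<|j|<j_0$. With sums taken over $-T/2\le k<T/2$,

$$R_L(0)-R_L(j)=\frac12\sum(x_{k+j}-x_k)^2-\frac1{2L^2}\sum(\gamma_{k+j}-\gamma_k)^2-\frac1L\sum(\gamma_kx_{k+j}-\gamma_{k+j}x_k).$$

Comparing with the same formula for $L=1$ gives

$$L\big(R_L(0)-R_L(j)\big)\ge R_1(0)-R_1(j)+\frac{L-1}2\sum(x_{k+j}-x_k)^2. \tag{4.13}$$

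For $|k|\le T/2+j_0$ we have $(x_k,\gamma_k)=(X_k,\Gamma_k)+O(q^{T/2})$. Thus $R_1(0)-R_1(j)\to\rho_j$ as $T\to\infty$, and $\rho_j\ge0$ by Lemma 4.4. The last sum in (4.13) contains the term $(x_1-x_{1-|j|})^2$, which tends to $\alpha^2$. Since $L>1$, the right side of (4.13) is positive for large $T$. Only finitely many $j$ are involved, so (4.12) holds. This proves Theorem 2.2.

By Theorems 2.1 and 2.2, a pair is admissible if $\eta L<h^*(s)$ and is not admissible if $\eta L>h^*(s)$. The supremum in Corollary 2.1 is therefore $\max\alpha=5/2$. On $f(x)=\mu x^2/2$ we have $|\Delta x^{k+1}|\le(\eta+\tau)\mu|x^k|$, which gives the stated inequality. If $\Delta x^1$ points downhill and $(\eta+\tau)\mu<1$, then all steps are long and $x^{k+1}=(1-(\eta+\tau)\mu)x^k$. So the constant cannot be lowered. □

### 4.4. Proof of Theorem 2.3

Choose $h'$ with $h^*(s)<h'<h$. Theorem 2.2 provides $f:R^n\to R$ with $h'$-Lipschitz gradient and a periodic orbit $\{z^k\}$ for $\eta=1$. Let $\mathcal B$ be a closed ball about the origin in $R^n\times R^n$ that contains the balls with centers $(0,z^k)$ and radii $3\|\nabla f(z^k)\|$. Let $\mathcal Z$ be its projection onto the second factor. We shall reproduce the orbit in the hidden weights while the output weights stay fixed.

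*Step 1: a polynomial model.* There is a polynomial $P_0$ such that

$$\nabla P_0(z^k)=\nabla f(z^k)\ \text{ for all }k,\qquad \max_{\mathcal Z}\|\nabla^2P_0\|<h.$$

To obtain it, mollify $f$, approximate the result by a polynomial in $C^2(\mathcal Z)$, and correct the small errors at the finitely many points $z^k$ by Hermite interpolation of fixed degree.

For a map $H=(H_0,\dots,H_n):\mathcal Z\to R^{n+1}$, let $\mathcal T H$ be the list of the values $\nabla H_0,H_1,\dots,H_n$ at the distinct points of the orbit. Let $\mathcal P$ be the space of polynomial maps of degree at most $r$. Take $r\ge2$ so large that $\mathcal T$ is surjective on $\mathcal P$ and $P=(P_0,0,\dots,0)\in\mathcal P$.

*Step 2: the choice of the targets.* By Lemma 4.5 there are inputs $\xi_1,\dots,\xi_J$ with the following property. In the span $\mathcal S$ of $\Phi_{\xi_1},\dots,\Phi_{\xi_J}$, the derivatives $\partial_v^\nu\partial_i\Psi(w^\circ,v^\circ)$ with $|\nu|\le r$ and $0\le i\le n$ can be prescribed arbitrarily. For a smooth function $\Psi(w,v)$ and $\varepsilon>0$, put

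$$\mathcal J_\varepsilon\Psi(z)=\big(\partial_i\Psi(w^\circ,v^\circ+\varepsilon z)\big)_{i=0}^n.$$

For $|\nu|\le r$, choose $\Psi_{i,\nu}\in\mathcal S$ whose $(i,\nu)$ derivative is $\nu!$ and whose other prescribed derivatives are zero. By Taylor's formula, $\mathcal J_\varepsilon(\varepsilon^{-|\nu|}\Psi_{i,\nu})$ tends in $C^2(\mathcal Z)$, as $\varepsilon\to0$, to the map with $z^\nu$ in component $i$ and zeros elsewhere. By linearity we obtain linear maps $\Lambda_\varepsilon:\mathcal P\to\mathcal S$ such that $\mathcal J_\varepsilon\Lambda_\varepsilon$ tends to the inclusion of $\mathcal P$ in $C^2(\mathcal Z)$.

Let $Q=\frac12\sum_j\Phi_{\xi_j}^2$. For $M>0$ and $P'\in\mathcal P$, put

$$\tilde E=Q/M+\Lambda_\varepsilon P'.$$

As $\varepsilon\to0$ and $M\to\infty$, the affine map $P'\mapsto\mathcal T\mathcal J_\varepsilon\tilde E$ tends to the surjective map $\mathcal T$. Hence we can solve $\mathcal T\mathcal J_\varepsilon\tilde E=\mathcal TP$ exactly, with $P'\to P$. Then $\mathcal J_\varepsilon\tilde E\to P$ in $C^2(\mathcal Z)$.

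Fix $\varepsilon$, $M$ and $P'$ such that the function $\tilde H(z)=\tilde E(w^\circ,v^\circ+\varepsilon z)$ satisfies $\max_{\mathcal Z}\|\nabla^2\tilde H\|<h$. By construction,

$$\nabla\tilde H(z^k)=\nabla f(z^k),\qquad \nabla_w\tilde E(w^\circ,v^\circ+\varepsilon z^k)=0. \tag{4.14}$$

Define the targets $O^j$ by $M\Lambda_\varepsilon P'=-\sum_jO^j\Phi_{\xi_j}$.

*Step 3: the scale of the inputs.* For $\kappa>0$ take the training examples $(\kappa\xi_j,O^j)$. Then (2.1) becomes $E(w,v)=M\tilde E(w,\kappa v)+\text{const}$. Introduce coordinates $(y,z)$ by

$$(w,v)=(w^\circ,v^\circ/\kappa)+\frac\varepsilon\kappa(y,z),$$

and set $\eta=\varepsilon^2/(M\kappa^2)$ and $L=h/\eta$. In these coordinates, BPM for $E$ is the iteration (2.2) with learning rate $1$ for

$$\hat E(y,z)=\tilde E(w^\circ+\varepsilon y/\kappa,\ v^\circ+\varepsilon z).$$

By (4.14), $\nabla\hat E(0,z^k)=(0,\nabla f(z^k))$. Hence $\{(0,z^k)\}$ is a periodic orbit on which the gradient never vanishes. Along it $w^k=w^\circ$, so $(A2)$ holds. Condition $(A1)$ holds for the logistic function.

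As $\kappa\to\infty$, $\hat E(y,z)\to\tilde H(z)$ in $C^2(\mathcal B)$. For large $\kappa$ we therefore have $\eta<1$ and $\|\nabla^2\hat E\|\le h$ on $\mathcal B$. Since $5/(2h)<3$, this is $(S_L)$ in the original coordinates. If $s\le s_1$ or $s\ge3/7$, Theorem 2.2 allows $n=1$. The proof is complete. □
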